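# Memory versus Guard Vectors: The Worst-Case Rate of Limited Memory Subspace Optimization for Decaying Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LMSVD method of Liu, Wen and Zhang accelerates simultaneous iteration by optimizing over the current block of $k$ vectors and the $p$ preceding blocks. We determine what this memory can guarantee when the singular values decay. We study the basic form of the method, with fixed $p$ and in exact arithmetic. Suppose that the squared singular values $\lambda_k,\dots,\lambda_{k+p+1}$ are positive, with consecutive ratios bounded away from one. Among runs that converge to the dominant subspace, the worst asymptotic convergence factor for the $r$-th singular vector, $r\le k$, is

$$(\lambda_{k+1}\cdots\lambda_{k+p}\,\lambda_{k+p+1}^3)^{1/(p+3)}/\lambda_r,$$

up to a multiplier that is bounded above and below and tends to one as $p$ grows. The upper bound follows from a determinant identity, and the lower bound from a conservation law. For geometric decay, the $pk$ stored vectors are therefore worth $p(p+5)/(2p+6)$ guard vectors in the worst case, for every $k$, with an error that vanishes as either the decay rate or $p$ increases.

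**Keywords.** subspace optimization, dominant singular value decomposition, limited memory, guard vectors, convergence rate, lower bound

## 1 Introduction

The dominant singular vectors of a large matrix are often computed by simple subspace iteration (SSI). Its speed depends on the decay of the singular values, and there are two common ways to increase it. One can iterate with extra columns, called guard vectors, or one can store earlier iterates and reuse them. This paper determines the worst-case rate of exchange between the two.

Let $A\in\mathbb R^{m\times n}$, and let $B=AA^{\mathrm T}$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_m\ge0$ with orthonormal eigenvectors $v_1,\dots,v_m$. With $k$ columns, SSI approximates $v_r$, $r\le k$, with convergence factor $\lambda_{k+1}/\lambda_r$. With $\xi$ more columns the factor becomes $\lambda_{k+\xi+1}/\lambda_r$, but every iteration needs more products with $A$.

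Liu, Wen and Zhang [7] proposed LMSVD, which needs no extra products. Before each multiplication, it maximizes the Rayleigh–Ritz function over the span of the last $p+1$ blocks. They prove that all cluster points are critical points, and they report large gains over SSI on matrices with geometrically decaying singular values. Their analysis gives no rate that depends on $p$. Since the search space has dimension up to $(p+1)k$, one might hope for the factor $\lambda_{(p+1)k+1}/\lambda_r$.

Bounds that reach further into the spectrum are known for other methods. Wen and Zhang [10] obtain such bounds when a block Krylov space is computed afresh at each iteration. Yuan, Gu and Li [11] prove superlinear convergence for block Lanczos, which keeps its whole history. Neither setting has a sliding memory.

Near a solution, single-vector LMSVD behaves like windowed Anderson acceleration [1]. For linear contractions, that method satisfies the rate bound of the underlying iteration [9], and its asymptotic factor can depend on the starting point [2]. Garner, Lerman and Zhang [3] improve the bound for symmetric problems in terms of the extreme eigenvalues. Recent examples show that a fixed memory need not give square-root acceleration, both for Anderson acceleration [6] and for subspace minimization of convex functions [5]. We are not aware of an earlier result that determines how the rate of a sliding memory depends on the individual trailing eigenvalues.

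### 1.1 Contributions

We analyze Algorithm 1 of [7] with the subspace (6) of that paper, in exact arithmetic and with fixed memory length $p\ge1$. Assume $\lambda_k>\lambda_{k+1}$, fix $r\le k$, and put

$$\mu_j=\frac{\lambda_{k+j}}{\lambda_r},\qquad g=1-\mu_1,\qquad d=p+3,\qquad \Omega=\mu_{p+1}^2\prod_{j=1}^{p+1}\frac{\mu_j}{1-\mu_j}. \tag{1}$$

Our results show that $\Omega$ governs the worst-case error reduction over $d$ iterations.

- **Upper bound (Theorem 3.1).** Every run that converges to the dominant subspace has convergence factor at most $(2d^{12}g^{-3}\Omega)^{1/d}$.
- **Lower bound (Theorem 4.1).** If $\lambda_{k+1},\dots,\lambda_{k+p+1}$ are positive and distinct, explicit starts arbitrarily close to the solution have factor at least $(c\,\Omega)^{1/d}$. Here $c$ is explicit in $p$, $g$ and the separation of those eigenvalues. The bound concerns the full nonlinear iteration with its usual initialization.
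- **Rate of exchange (Corollary 5.1).** For geometric spectra, the worst-case rate is that of SSI with about $p(p+5)/(2p+6)$ more columns. In the limit of fast decay, three blocks of memory are worth exactly two guard vectors, whatever the block size.

In particular, the factor $\lambda_{(p+1)k+1}/\lambda_r$ cannot be guaranteed, even for $k=1$.

Two earlier ideas guided the proofs. Bounding a product of reduction factors by a determinant is familiar from Moret's analysis of GMRES [8]. The number $p+3$ was suggested by the periodicity of Napier cycles [4], as explained in Section 4.3.

### 1.2 Organization

Section 2 states the method and derives relations among its errors. Sections 3 and 4 prove the upper and lower bounds. Section 5 compares memory with guard vectors, and Section 6 concludes.

### 1.3 Notations

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We write $V=[v_1,\dots,v_k]$ and $v=v_r$, set $\lambda_j=0$ for $j>m$, and scale $B$ so that $\lambda_r=1$ in the proofs. The restriction of $B$ to $\mathbf{span}(V)^\perp$ is denoted by $M$. Its eigenvalues are the $\mu_j$. On that space we use

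$$D=I-M,\qquad [x,x']=x^{\mathrm T}Mx',\qquad \|x\|_D^2=x^{\mathrm T}Dx.$$

Empty products and empty determinants equal one.

## 2 Limited Memory Subspace Optimization

### 2.1 Framework

Starting from an orthonormal block $X^{(0)}\in\mathbb R^{m\times k}$, LMSVD computes, for $i=0,1,\dots$,

$$\begin{aligned}
\mathcal S^{(i)}&=\mathbf{span}\{X^{(j)}:\max(0,i-p)\le j\le i\},\\
\hat X^{(i)}&\in\arg\max\{\mathbf{trace}(X^{\mathrm T}BX):X^{\mathrm T}X=I,\ \mathbf{span}(X)\subset\mathcal S^{(i)}\},\\
X^{(i+1)}&\in\mathbf{orth}(B\hat X^{(i)}).
\end{aligned} \tag{2}$$

We call a run *convergent* if $\mathbf{span}(\hat X^{(i)})$ tends to $\mathbf{span}(V)$. By Lemma 3.2 and Theorem 3.1 of [7], the trace never decreases and every cluster point spans an invariant subspace. A run is therefore convergent whenever its initial trace exceeds $\lambda_1+\cdots+\lambda_{k-1}+\lambda_{k+1}$.

The error and the convergence factor for $v_r$ are

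$$E_i=\mathbf{dist}\big(v_r,\mathbf{span}(\hat X^{(i)})\big),\qquad \varrho=\limsup_{i\to\infty}E_i^{1/i}.$$

For fixed $A,k,p,r$, let $\varrho^*$ be the supremum of $\varrho$ over all convergent runs.

### 2.2 Relations among the Errors

When $V^{\mathrm T}\hat X^{(i)}$ is nonsingular, the span of $\hat X^{(i)}$ has a unique basis $V+Z_i$ with $V^{\mathrm T}Z_i=0$. Let $z_i$ be column $r$ of $Z_i$, and set $y_i=D^{1/2}z_i$. Then

$$(1+\|Z_i\|^2)^{-1/2}\|z_i\|\le E_i\le\|z_i\|.$$

In a convergent run we may thus compute $\varrho$ from $\|y_i\|$.

**Lemma 2.1.** *Suppose that $V^{\mathrm T}z=0$ and $v+Mz\in\mathcal S^{(i)}$, and put $y=D^{1/2}z$. Then*

$$\big|[y_i,y]-\|y_i\|^2\big|\le\epsilon_i\|y_i\|(\|y_i\|+\|y\|),\qquad \epsilon_i=\|Z_i\|^2/g. \tag{3}$$

*In particular, (3) holds for $y=y_j$ when $0<i-j\le p+1$.*

*Proof.* The span of $W=V+Z_i$ is invariant under the compression of $B$ to $\mathcal S^{(i)}$. Also, $(I-B)(v+z_i)=Dz_i$. Hence $Dz_i-Wh$ is orthogonal to $\mathcal S^{(i)}$ for some $h\in\mathbb R^k$. Testing against $W$ gives $h=(I+Z_i^{\mathrm T}Z_i)^{-1}Z_i^{\mathrm T}Dz_i$, so $\|Z_ih\|\le\|Z_i\|^2\|z_i\|$. Testing against $Mz-z_i\in\mathcal S^{(i)}$ gives

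$$[y_i,y]-\|y_i\|^2=(Z_ih)^{\mathrm T}(Mz-z_i),$$

which implies (3). The last statement holds because $v+Mz_j\in\mathbf{span}(X^{(j+1)})$. □

A sequence of nonzero vectors $y_j$ will be called an *$\epsilon$-chain* if

$$\big|[y_i,y_j]-\|y_i\|^2\big|\le\epsilon\|y_i\|(\|y_i\|+\|y_j\|)\qquad(0<i-j\le p+1), \tag{4}$$

and a *chain* if this holds with $\epsilon=0$. The case $j=i-1$ of (4) gives

$$(1-\epsilon)\|y_i\|\le(\mu_1+\epsilon)\|y_{i-1}\|. \tag{5}$$

By (3), the errors of LMSVD satisfy (5) with $\epsilon=\epsilon_i$, even when they vanish.

For a chain, define

$$u_i=\frac{y_i}{\|y_i\|},\qquad \rho_i=\frac{\|y_i\|}{\|y_{i-1}\|}\in(0,1),\qquad f_i=\|u_i\|_D^2\in[g,1],$$

$$a_i=u_{i-1}-\rho_iu_i,\qquad b_i=u_{i+1}-\rho_{i+1}u_i.$$

The chain relations read $[u_i,u_j]=\rho_{j+1}\cdots\rho_i$ for $0<i-j\le p+1$. Consequently,

$$\begin{aligned}
{[a_i,u_j]}&=0\quad(i<j\le i+p),&\qquad [a_i,u_i]&=\rho_if_i,\\
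[b_i,u_j]&=0\quad(i-p\le j<i),& [b_i,u_i]&=\rho_{i+1}f_i.
\end{aligned} \tag{6}$$

For $0<t-s\le p+1$ we also have

$$\det\big([u_i,u_j]\big)_{s\le i<t,\ s<j\le t}=\prod_{i=s+1}^{t}\rho_i\prod_{i=s+1}^{t-1}f_i. \tag{7}$$

Indeed, replacing the row vectors $u_s,\dots,u_{t-1}$ by $a_{s+1},\dots,a_{t-1},u_{t-1}$ preserves the determinant and makes the matrix triangular.

## 3 Convergence Analysis

### 3.1 An upper bound for all convergent runs

**Theorem 3.1.** *Let $\lambda_k>\lambda_{k+1}$, $r\le k$ and $p\ge1$. Every convergent run of (2) satisfies*

$$\varrho\le\min\Big\{\mu_1,\ \big(2d^{12}g^{-3}\,\Omega\big)^{1/d}\Big\}.$$

The proof uses two lemmas about a chain $y_0,\dots,y_{p+3}$. The first finds a place where the chain is weakly coupled. The second shows that this coupling enters the total error reduction twice.

For $1\le s<t\le p+2$, let $u_J$ denote the list $u_{s+1},\dots,u_{t-1}$. Let $\tilde u_t$ be $u_t$ minus a combination of $u_J$, chosen so that $\tilde u_t$ is $M$-orthogonal to $u_J$. Such a combination exists because $M$ is positive semidefinite. Define the *coupling* $c_{st}=[u_s,\tilde u_t]$.

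### 3.2 Two technical lemmas

**Lemma 3.1.** *There are indices $1\le s<t\le p+2$ with $|c_{st}|\le4d^4\mu_{p+1}$.*

*Proof.* For given $s<t$, put

$$\mathcal U=\mathbf{span}\{a_2,\dots,a_s\}+\mathbf{span}(u_J)+\mathbf{span}\{b_t,\dots,b_{p+1}\}.$$

By (6), the three summands are mutually $M$-orthogonal. Moreover, $u_t$ is $M$-orthogonal to the first and $u_s$ to the third. Hence $c_{st}$ is the $M$-inner product of the components of $u_s$ and $u_t$ that are $M$-orthogonal to $\mathcal U$. With distances measured in the seminorm of $M$, it follows that

$$|c_{st}|\le\mathbf{dist}_M(u_s,\mathcal U)\,\mathbf{dist}_M(u_t,\mathcal U). \tag{8}$$

Let $U$ have columns $u_1,\dots,u_{p+2}$. Since $\|U\|^2\le d$, the two smallest eigenvalues of $U^{\mathrm T}MU$ are at most $d\mu_{p+1}$. Collect two corresponding orthonormal eigenvectors in a matrix $H$, with rows $h_1,\dots,h_{p+2}\in\mathbb R^2$. Then

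$$[UHx,UHx]\le d\mu_{p+1}\|x\|^2\qquad(x\in\mathbb R^2). \tag{9}$$

Set $\phi_0=\psi_{p+3}=0$, and define

$$\phi_i=h_i+\rho_i\phi_{i-1},\qquad \psi_i=h_i+\rho_{i+1}\psi_{i+1}\qquad(1\le i\le p+2).$$

Repeated use of $u_{i-1}=a_i+\rho_iu_i$ and $u_{i+1}=b_i+\rho_{i+1}u_i$ shows that

$$UHx\in(\phi_s\cdot x)u_s+(\psi_t\cdot x)u_t+\mathcal U. \tag{10}$$

By the Cauchy–Binet formula, $\sum_{i<j}\det(h_i,h_j)^2=1$. Some $i<j$ therefore satisfy $|\det(h_i,h_j)|\ge\sqrt2/d$. Substitute $h_i=\phi_i-\rho_i\phi_{i-1}$ and $h_j=\psi_j-\rho_{j+1}\psi_{j+1}$ and expand into four terms. This yields indices $1\le s<t\le p+2$ with

$$|\det(\phi_s,\psi_t)|\ge\frac{\sqrt2}{4d}.$$

For these indices, $\|\phi_s\|+\|\psi_t\|\le\sum_i\|h_i\|\le\sqrt{2d}$. The basis $x,x'$ dual to $\phi_s,\psi_t$ thus satisfies

$$\|x\|\,\|x'\|=\frac{\|\phi_s\|\,\|\psi_t\|}{\det(\phi_s,\psi_t)^2}\le4d^3.$$

By (10), $UHx\in u_s+\mathcal U$ and $UHx'\in u_t+\mathcal U$. Now (8) and (9) give the result. □

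**Lemma 3.2.** *Every chain $y_0,\dots,y_{p+3}$ satisfies $\|y_{p+3}\|\le2d^{12}g^{-3}\,\Omega\,\|y_0\|$.*

*Proof.* Take $s,t$ from Lemma 3.1 and write $c=c_{st}$. Let $G$ be the matrix of order $p+2$ whose entries are the products $[\cdot,\cdot]$ between the lists

$$\begin{aligned}
\text{rows:}&\quad(a_1,\dots,a_s\mid u_J\mid\tilde u_t,b_t,\dots,b_{p+1}),\\
\text{columns:}&\quad(a_2,\dots,a_s,u_s\mid u_J\mid b_t,\dots,b_{p+2}).
\end{aligned}$$

By (6), it has the form

$$G=\begin{pmatrix}G_1&0&*\\ *&G_2&0\\ C&0&G_3\end{pmatrix}.$$

All entries of $C$ vanish except for $c$, which lies in row $\tilde u_t$ and column $u_s$. Let $G'$ be $G$ with this row and column deleted. Since the determinant is affine in that entry,

$$\det G=\det G_1\det G_2\det G_3\pm c\det G'. \tag{11}$$

In $G_1$ we may replace the column vectors by $u_1,\dots,u_s$, and in $G_3$ the row vectors by $u_t,\dots,u_{p+2}$. This preserves both determinants and, by (6), makes both matrices triangular. Therefore

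$$\det G_1=\prod_{i=1}^s\rho_if_i,\qquad \det G_3=\prod_{i=t}^{p+2}\rho_{i+1}f_i.$$

Replacing the last column vector in (7) by $\tilde u_t$ shows that the determinant (7) equals $\pm c\det G_2$. Multiplying (11) by $c$, we obtain

$$\prod_{i=1}^{p+3}\rho_i\prod_{i=1}^{p+2}f_i\le|c|\,|\det G|+c^2|\det G'|. \tag{12}$$

It remains to estimate the two determinants. Write $M=D^{1/2}(MD^{-1})D^{1/2}$. The $l$-th exterior power of $MD^{-1}$ has norm $\kappa_1\cdots\kappa_l$, where $\kappa_j=\mu_j/(1-\mu_j)$. Hence, for any two lists of $l$ vectors,

$$\big|\det([x_i,x'_j])\big|\le\kappa_1\cdots\kappa_l\,\|x_1\wedge\cdots\wedge x_l\|_D\,\|x'_1\wedge\cdots\wedge x'_l\|_D. \tag{13}$$

Consider the four exterior products formed from the rows and columns of $G$ and $G'$. The vector $\tilde u_t$ can be replaced there by $u_t$. A run of $l$ consecutive $a_i$, or of $l$ consecutive $b_i$, expands into $l+1$ exterior products of distinct $u_i$, with coefficients of modulus at most one. In each list the two runs have total length at most $p+1$. Each list therefore expands into at most $d^2/4$ terms.

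Every such term has at least $p+1$ factors and contains at most one of $u_0,u_{p+3}$. It thus omits at most two of $u_1,\dots,u_{p+2}$. By Hadamard's inequality, its $D$-norm is at most $g^{-1}\prod_{i=1}^{p+2}f_i^{1/2}$.

Insert these estimates and (13) into (12), and cancel $\prod f_i$. This gives

$$\prod_{i=1}^{p+3}\rho_i\le\frac{d^4}{16g^2}\,\kappa_1\cdots\kappa_{p+1}\big(|c|\kappa_{p+2}+c^2\big).$$

The lemma follows from $|c|\le4d^4\mu_{p+1}$ and $\kappa_{p+2}\le\mu_{p+1}/g$. □

*Proof of Theorem 3.1.* In a convergent run, $\epsilon_i\to0$. By (5), the norms $\|y_i\|$ are eventually nonincreasing and $\varrho\le\mu_1$. If they eventually vanish, we are done. Otherwise let

$$\alpha=\limsup_{i\to\infty}\frac{\|y_{i+d}\|}{\|y_i\|},$$

so that $\varrho\le\alpha^{1/d}$. Suppose $\alpha>0$. Choose a subsequence along which the ratio tends to $\alpha$ and the lists $(y_i,\dots,y_{i+d})/\|y_i\|$ converge. The limit vectors have norms in $[\alpha,1]$, and by Lemma 2.1 they form a chain. Lemma 3.2 gives $\alpha\le2d^{12}g^{-3}\Omega$. □

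## 4 A Matching Lower Bound

### 4.1 Slow starting blocks

In this section we assume

$$\lambda_k>\lambda_{k+1}>\cdots>\lambda_{k+p+1}>0. \tag{14}$$

The separation of the trailing eigenvalues is measured by

$$\Lambda=\sum_{l=1}^{p+1}\ \prod_{\substack{1\le j\le p+1\\ j\ne l}}\frac{\mu_j}{|\mu_j-\mu_l|}\ \ge1. \tag{15}$$

**Theorem 4.1.** *Assume (14). Let $\zeta=\sum_{j=1}^{p+1}\zeta_jv_{k+j}$ with every $\zeta_j\ne0$, and put $\chi=\|\zeta\|/\min_j|\zeta_j|$. Start (2) from an orthonormal basis of*

$$\mathbf{span}\{v_1,\dots,v_{r-1},\ v_r+\tau\zeta,\ v_{r+1},\dots,v_k\}.$$

*For every sufficiently small $\tau>0$, the run is convergent and*

$$\liminf_{i\to\infty}E_i^{1/i}\ge\left(\frac{g^5\,\Omega}{8\chi^2\Lambda^2}\right)^{1/d}.$$

The direction $\zeta$ needs no tuning. Equal coefficients give $\chi^2=p+1$.

The errors of this run will stay in $\mathbf{span}\{v_{k+1},\dots,v_{k+p+1}\}$. We identify that space with $\mathbb R^{p+1}$, on which $M$ is positive definite. The proof rests on a quantity that is constant along chains in this space, and nearly constant along $\epsilon$-chains.

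### 4.2 A conservation law

For a sequence of nonzero vectors $y_j\in\mathbb R^{p+1}$, define

$$Q_j=y_j,\qquad P_j=\frac{y_{j+p+2}}{\|y_{j+p+2}\|^2},\qquad \gamma_j=[P_j,Q_j]-1.$$

When $\gamma_j\ne0$, set

$$\mathcal I_j=\gamma_j+2P_j^{\mathrm T}DQ_j+\frac{\|P_j\|_D^2\,\|Q_j\|_D^2}{\gamma_j}. \tag{16}$$

**Lemma 4.1.** *Let $y_0,\dots,y_{p+3}$ be a chain in $\mathbb R^{p+1}$. Then $\gamma_0\gamma_1\ne0$, and*

$$\mathcal I_1=\mathcal I_0,\qquad \frac{\|y_0\|}{\|y_{p+3}\|}\le g^{-3}|\mathcal I_0|.$$

*Proof.* By the chain relations, both $P_1-P_0$ and $Q_0-Q_1$ are $M$-orthogonal to $y_2,\dots,y_{p+1}$. These $p$ vectors are independent by (7), and $Q_0\ne Q_1$ by (5). Hence

$$P_1-P_0=b(Q_0-Q_1) \tag{17}$$

for a scalar $b$. Taking $M$-inner products of (17) with $P_0$ and with $Q_1$ gives

$$\|P_0\|_D^2=b\gamma_0,\qquad \gamma_1=b\|Q_1\|_D^2. \tag{18}$$

In particular, $b$, $\gamma_0$ and $\gamma_1$ are nonzero.

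By (17), we may define $R=P_0+bQ_0=P_1+bQ_1$. Expanding $\|R\|_D^2/b$ with each of these expressions, and using (18), we find

$$\mathcal I_0=\|R\|_D^2/b=\mathcal I_1.$$

Next, (5) gives $\|P_0\|\le\mu_1\|P_1\|$ and $\|Q_1\|\le\mu_1\|Q_0\|$. Therefore

$$\|bQ_0\|\le\|R\|+\mu_1\|P_1\|,\qquad \|P_1\|\le\|R\|+\mu_1\|bQ_0\|.$$

Both left-hand sides are thus at most $\|R\|/g$. It follows that

$$\frac{\|y_0\|}{\|y_{p+3}\|}=\|Q_0\|\,\|P_1\|\le\frac{\|R\|^2}{g^2|b|}\le\frac{|\mathcal I_0|}{g^3}.\qquad\square$$

**Lemma 4.2.** *For each $c>0$ there are $\bar\epsilon,C>0$, depending only on $c$ and $M$, with the following property. Let $y_0,\dots,y_{p+3}$ be an $\epsilon$-chain in $\mathbb R^{p+1}$ with $\epsilon\le\bar\epsilon$ and $\|y_{p+2}\|\ge c\|y_0\|$. Then $y_3,\dots,y_{p+3}$ are independent, $\gamma_0\gamma_1\ne0$, and*

$$|\mathcal I_1-\mathcal I_0|\le C\epsilon,\qquad \frac{\|y_0\|}{\|y_{p+3}\|}\le g^{-3}|\mathcal I_0|+C\epsilon.$$

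*Proof.* All statements are invariant under a common scaling, so let $\|y_0\|=1$. Constants below depend only on $c$ and $M$. For small $\epsilon$, (5) shows that each norm is at most $(1+\mu_1)/2$ times the preceding one. In particular, $y_0,\dots,y_{p+2}$ have norms in $[c,1]$.

Identity (7) with $(s,t)=(1,p+2)$ now holds up to $O(\epsilon)$, and its right-hand side is bounded away from zero. Hence the square matrix with columns $y_2,\dots,y_{p+2}$ has a bounded inverse. Dividing (4) by $\|y_{p+3}\|$ gives

$$|[u_{p+3},y_j]|\le\|y_{p+3}\|+O(\epsilon)\qquad(2\le j\le p+2).$$

Since $u_{p+3}$ is a unit vector and $M$ is invertible, $\|y_{p+3}\|$ is also bounded away from zero. Identity (7) with $(s,t)=(2,p+3)$ then holds up to $O(\epsilon)$ and proves the asserted independence.

All of $P_0,P_1,Q_0,Q_1$ now have norms bounded above and below. The vectors $P_1-P_0$ and $Q_0-Q_1$ lie within $O(\epsilon)$ of the line that is $M$-orthogonal to $y_2,\dots,y_{p+1}$, and $\|Q_0-Q_1\|\ge g/2$. Thus (17) holds up to $O(\epsilon)$ with a bounded $b$, and so does (18).

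The first equation in (18) bounds $|b|$ and $|\gamma_0|$ away from zero, and the second does the same for $|\gamma_1|$. The rest of the proof of Lemma 4.1 uses only bounded quantities and divides only by quantities bounded away from zero. Both of its conclusions therefore hold up to $O(\epsilon)$. □

*Proof of Theorem 4.1.*

**Step 1: reduction to one vector.** Put $x_0=v+\tau\zeta$, with $\tau$ so small that the Rayleigh quotient of $x_0$ exceeds $\lambda_{k+1}$. We claim that

$$\mathcal S^{(i)}=\mathbf{span}\{v_l:l\le k,\ l\ne r\}\oplus\mathcal T_i,\qquad \mathcal T_i\subset\mathbf{span}\{v,v_{k+1},\dots,v_{k+p+1}\},$$

and that $\hat X^{(i)}$ spans these $v_l$ together with the top Ritz vector $v+z_i$ of $\mathcal T_i$. This follows by induction. The largest Ritz value of $\mathcal T_i$ is at least the Rayleigh quotient of $x_0$ by monotonicity, and its other Ritz values are at most $\lambda_{k+1}$ by interlacing.

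The Rayleigh quotient of $v+z$ is

$$1-\frac{\|z\|_D^2}{1+\|z\|^2}. \tag{19}$$

Monotonicity therefore gives $\|Z_i\|=\|z_i\|=O(\tau)$, uniformly in $i$. For small $\tau$, (5) then gives $\|y_i\|\le\frac{1+\mu_1}{2}\|y_{i-1}\|$. The run is convergent, and

$$\sum_{j\ge-1}\ \sup_{i>j}\epsilon_i=O(\tau^2). \tag{20}$$

Define also $y_{-1}=M^{-1}y_0$. Since $x_0\in\mathcal S^{(i)}$ for $i\le p$, Lemma 2.1 applies to the pairs $(i,-1)$ with $0\le i\le p$ as well.

**Step 2: the first iterations.** The vector $x_0$ has nonzero components at $p+2$ distinct eigenvalues. An eigenvector of an unreduced tridiagonal matrix has a nonzero last entry. For $i\le p$, a Ritz vector of $\mathbf{span}\{x_0,\dots,B^ix_0\}$ therefore has a nonzero coefficient of $B^ix_0$. By induction,

$$\mathcal T_i=\mathbf{span}\{x_0,\dots,B^ix_0\}\quad(i\le p),\qquad \mathcal T_{p+1}=B\mathcal T_p.$$

Let $w=D^{1/2}\zeta$. Then $y_i/\tau$ lies in the affine hull of $w,\dots,M^iw$ for $0\le i\le p$, and in that of $Mw,\dots,M^{p+1}w$ for $i=p+1$. Let $\bar y_i$ be the point of least norm in this hull. It is nonzero because the generating vectors are independent.

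By (19) and optimality, $\|y_i/\tau\|^2\le(1+\|z_i\|^2)\|\bar y_i\|^2$. Pythagoras' theorem gives

$$\|y_i/\tau-\bar y_i\|\le\|z_i\|\,\|\bar y_i\|=O(\tau).$$

Put $\bar y_{-1}=M^{-1}w$. Letting $\tau\to0$ in (3) shows that $\bar y_{-1},\dots,\bar y_{p+1}$ is a chain. Its last $p+1$ vectors are independent by (7).

**Step 3: the initial value of the invariant.** We evaluate (16) at $j=-1$ for this limiting chain. Here $Q=M^{-1}w$, while $P=\bar y_{p+1}/\|\bar y_{p+1}\|^2$ satisfies $P^{\mathrm T}M^lw=1$ for $1\le l\le p+1$. By Lagrange interpolation, the $l$-th entry of $P$ is

$$\frac{L_l}{\mu_lw_l},\qquad\text{where}\quad L_l=\prod_{j\ne l}\frac{1-\mu_j}{\mu_l-\mu_j}.$$

The polynomial interpolating $1/x$ at $\mu_1,\dots,\mu_{p+1}$ is $\big(1-\prod_l(1-x/\mu_l)\big)/x$. Evaluating it at $x=1$ gives

$$\gamma=\sum_l\frac{L_l}{\mu_l}-1=-\prod_l\Big(1-\frac1{\mu_l}\Big),\qquad |\gamma|=\frac{\mu_{p+1}^2}{\Omega}.$$

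By (15), $\sum_l(1-\mu_l)|L_l|/\mu_l=\Lambda|\gamma|$. Since $w_l^2=(1-\mu_l)\zeta_l^2$, we obtain

$$\|P\|_D\le\sum_l\frac{|L_l|}{\mu_l|\zeta_l|}\le\frac{\Lambda|\gamma|}{g\min_l|\zeta_l|},\qquad \|Q\|_D\le\frac{\|\zeta\|}{\mu_{p+1}}.$$

Consequently,

$$\lim_{\tau\to0}|\mathcal I_{-1}|\le|\gamma|\left(1+\frac{\|P\|_D\|Q\|_D}{|\gamma|}\right)^2\le K:=\frac{4\chi^2\Lambda^2}{g^2\,\Omega}. \tag{21}$$

**Step 4: all later iterations.** Fix the constants of Lemma 4.2 for

$$c=\min\left\{\frac{g^3}{2K},\ \frac{\|\bar y_{p+1}\|}{2\|\bar y_{-1}\|}\right\}.$$

For small $\tau$, we prove the following statements by induction on $j\ge-1$:

1. The vectors $y_j,\dots,y_{j+p+2}$ are nonzero, and the last $p+1$ of them are independent.
2. $\|y_{j+p+2}\|\ge c\|y_j\|$.
3. $|\mathcal I_j|\le|\mathcal I_{-1}|+C\sum_{l=-1}^{j-1}\sup_{i>l}\epsilon_i$.

Steps 2 and 3 give the case $j=-1$. By (20) and (21), the right-hand side of statement 3 is at most $3K/2$ for all $j$ once $\tau$ is small.

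Assume the statements for $j$. The space $\mathcal T_{j+p+3}$ is spanned by the vectors $v+Mz_l$ with $j+2\le l\le j+p+2$. These $z_l$ are independent, so the space does not contain $v$. Hence $y_{j+p+3}\ne0$.

Lemma 4.2 now applies to $y_j,\dots,y_{j+p+3}$ with $\epsilon=\sup_{i>j}\epsilon_i$. It gives statements 1 and 3 for $j+1$. For small $\tau$, uniformly in $j$, it also gives

$$\|y_{j+d}\|\ge\frac{g^3}{2K}\|y_j\|=\frac{g^5\,\Omega}{8\chi^2\Lambda^2}\|y_j\|. \tag{22}$$

Since $\|y_j\|\ge\|y_{j+1}\|$, statement 2 follows for $j+1$. This completes the induction. Thus (22) holds for every $j$, which proves the theorem. □

### 4.3 Remarks on the lower bound

The number $p+3$ has a geometric explanation. If $M$ is scaled toward zero, the chain relations formally say that $M^{1/2}y_i$ is orthogonal to $M^{1/2}y_j$ for $2\le|i-j|\le p+1$. In $\mathbb R^{p+1}$, a nondegenerate sequence of directions with this property has period $p+3$ and is known as a Napier cycle [4]. We do not claim that the errors of LMSVD are periodic. Lemma 4.1 takes the place of periodicity.

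The threshold on $\tau$ in the proof is uniform over compact sets of admissible $\zeta$. For $k=1$ and $m=p+2$, the slow starts therefore contain an open set.

For $k>1$, the slow rate does not depend on having redundant columns in memory. Suppose that $B$ has at least $(p+2)k$ positive eigenvalues, all simple. Give each $v_l$, $l\ne r$, a small perturbation in its own group of $p+1$ further trailing eigenvectors. As in Step 1, the iteration splits into $k$ independent single-vector runs. The run for $v_r$ is unchanged, and Steps 2 and 4 show that $\dim\mathcal S^{(i)}=(p+1)k$ for every $i\ge p$.

## 5 Memory Length and Guard Vectors

For separated eigenvalues, the two theorems combine into one formula.

**Corollary 5.1.** *Fix $q\in(0,1)$, and suppose that $0<\lambda_{j+1}\le q\lambda_j$ for $k\le j\le k+p$. There is a constant $C_q$, depending only on $q$, such that*

$$d^{-C_q/d}\le\frac{\varrho^*\,\lambda_r}{(\lambda_{k+1}\cdots\lambda_{k+p}\,\lambda_{k+p+1}^3)^{1/d}}\le d^{C_q/d},\qquad d=p+3. \tag{23}$$

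*In particular, let the first $k+p+1$ singular values be $\beta^{1-j}$ with $\beta\ge q^{-1/2}$. Define the equivalent number $\xi$ of guard vectors by $\varrho^*=\beta^{-2(k+\xi+1-r)}$. Then*

$$\left|\xi-\frac{p(p+5)}{2(p+3)}\right|\le\frac{C_q\log(p+3)}{2(p+3)\log\beta}. \tag{24}$$

*Proof.* Let $\pi_q=\prod_{s\ge1}(1-q^s)>0$. Since $\mu_j\le q^j$, we have $g\ge1-q$ and $\pi_q\le\prod_{j=1}^{p+1}(1-\mu_j)\le1$. The $l$-th term of (15) is at most $\pi_q^{-2}q^{p+1-l}$, so $\Lambda\le\pi_q^{-2}/(1-q)$. Theorem 3.1 and Theorem 4.1 with $\chi^2=p+1$ now give (23).

For the geometric spectrum,

$$\frac{(\lambda_{k+1}\cdots\lambda_{k+p}\,\lambda_{k+p+1}^3)^{1/d}}{\lambda_{k+1}}=\beta^{-2\,[0+1+\cdots+(p-1)+3p]/d}.$$

The sum in brackets is $p(p+5)/2$. Taking logarithms in (23) gives (24). □

The geometric spectrum is that of Model 1 in [7], above the floor imposed there on the singular values. The error in (24) tends to zero as $\beta\to\infty$ for fixed $p$, and as $p\to\infty$ for fixed $\beta>1$. Table 1 lists the values in the first limit.

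**Table 1:** Worst-case value of memory as $\beta\to\infty$, for any block size $k$.

| Memory length | 1 | 2 | 3 | 4 | $p$ |
|---|---|---|---|---|---|
| Extra columns in the search space | $k$ | $2k$ | $3k$ | $4k$ | $pk$ |
| Equivalent guard vectors | $3/4$ | $7/5$ | $2$ | $18/7$ | $\frac p2+1-\frac3{p+3}$ |

The constants have not been optimized. For short memory and slow decay, the bound $\mu_1$ in Theorem 3.1 is the smaller of the two, and (24) carries little information.

## 6 Conclusions

We have determined the worst-case convergence factor of basic LMSVD on separated spectra, up to a bounded multiplier that tends to one as the memory grows. Memory replaces the eigenvalue $\lambda_{k+1}$ in the SSI rate by a geometric mean of $\lambda_{k+1},\dots,\lambda_{k+p+1}$, with weights $1,\dots,1,3$. This proves a gain over SSI for fast decay or long memory, and it limits every rate estimate that is to hold for all starts near the solution.

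These are worst-case results, and a random block with $k>1$ may converge faster. They also do not cover the stabilization rules of [7] or its alternative subspace (19), which stores the intermediate iterates and is the default in the authors' code. Whether comparable formulas hold in those settings is left open.
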